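\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jac}{\mathrm{Jac}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Eigenvalue filtering with rough gradients is a Kakeya problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolte, Le and Pauwels proved that, for almost every initialization and step size $\alpha$, gradient descent on a definable $C^2$ loss can only converge to a point whose Hessian eigenvalues lie in $[0,2/\alpha]$. We keep the loss smooth near the limit and ask how much regularity is needed elsewhere. A continuous gradient is not enough. In every dimension $n\ge2$, we construct $C^1$ losses on which gradient descent, with a random initialization and a random step size, lands exactly on a prescribed strict saddle or arbitrarily sharp minimizer after two steps, with probability as close to one as desired. For H\"older gradients, the question lies between two standard forms of the Kakeya conjecture. The Kakeya tube estimate in $\RR^{n+1}$ implies filtering in $\RR^n$, which settles the planar case through the theorem of Wang and Zahl. Conversely, filtering in all dimensions for a single H\"older exponent $s<1$ would imply that Kakeya sets have full upper Minkowski dimension in all dimensions.
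\end{abstract}

\section{Introduction}

Drawing the step size at random is a cheap way to rule out bad limits of an optimizer. Consider the recursion
\begin{equation}\label{eq:rec}
x_{k+1}=G_\alpha(x_k)=Dx_k-\alpha g(x_k),\qquad k=0,1,2,\ldots,
\end{equation}
with $D\in\RR^{m\times m}$ invertible and $g\colon\RR^m\to\RR^m$. For $g$ of class $C^1$ and definable, Bolte, Le and Pauwels \cite{BLP} showed that almost no pair $(x_0,\alpha)$ produces a sequence converging to a point where $\jac G_\alpha$ has spectral radius larger than one. For gradient descent on a loss $f$, that is $D=I$ and $g=\nabla f$, a limit $\bar x$ therefore satisfies
\begin{equation}\label{eq:filter}
0\le\lambda\le 2/\alpha\qquad\text{for every eigenvalue $\lambda$ of }\nabla^2f(\bar x).
\end{equation}
They call this \emph{eigenvalue filtering}. An individual step size can be exceptional, because $G_\alpha$ may send an open set to a point. The content of the theorem is that one map $g$ cannot behave in this way for many step sizes at once.

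The conclusion \eqref{eq:filter} involves $f$ only near $\bar x$, whereas the hypothesis is global. We study how far the global hypothesis can be weakened. For $s\in(0,1]$, let $C^{1,s}$ be the class of functions with a locally $s$-H\"older gradient, and let $C^{1,0}=C^1$. The statement under study is the following.
\begin{quote}
$\mathsf F(n,s)$: for every $f\in C^{1,s}(\RR^n)$ and almost every $(x_0,\alpha)\in\RR^n\times(0,\infty)$, if gradient descent converges to a point $\bar x$ near which $f$ is $C^2$, then \eqref{eq:filter} holds.
\end{quote}
The Lipschitz case $\mathsf F(n,1)$ follows from known arguments, recalled in Appendix~\ref{app:positive}. For $s<1$, the answer is governed by \emph{Kakeya sets}, the bounded subsets of $\RR^N$ which contain a unit segment in every direction.

\begin{theorem}[Filtering below Lipschitz regularity]\label{th:intro}\leavevmode
\begin{enumerate}
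\item[(i)] $\mathsf F(n,0)$ is false for every $n\ge2$.
\item[(ii)] If the Kakeya tube estimate (Definition~\ref{def:K}) holds in $\RR^{n+1}$, then $\mathsf F(n,s)$ is true for every $s>0$. In particular, it is true for $n\le2$.
\item[(iii)] If there is $s<1$ such that $\mathsf F(n,s)$ is true for all $n$, then for all $N$, every Kakeya set in $\RR^N$ has upper Minkowski dimension $N$.
\end{enumerate}
\end{theorem}

In the plane this is a complete and unconditional answer: $\mathsf F(2,s)$ holds if and only if $s>0$. In general dimension, one cannot replace a Lipschitz gradient by a $0.99$-H\"older gradient without proving the Minkowski form of the Kakeya conjecture. Nor can one give a H\"older counterexample without disproving its tube form.

The connection comes from the affine dependence of \eqref{eq:rec} on $\alpha$. Under the projective map
\begin{equation}\label{eq:proj}
\Pi(y,\alpha)=(y/\alpha,\,1/\alpha),
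\end{equation}
the curve $\alpha\mapsto(G_\alpha(x),\alpha)$ becomes a half-line of direction $(Dx,1)$. The initialization chooses the direction, and $g$ chooses the position. Concentrating many initializations for many step sizes thus amounts to making lines with different directions overlap. This leads to (ii). Most of our work goes into (i) and (iii), where a mere overlap has to be turned into exact convergence to one point.

\subsection{Related work}

Table~\ref{tab} summarizes the situation. Avoidance of strict saddles for small steps is due to \cite{Lee,PP}. The upper bound in \eqref{eq:filter} was obtained in \cite{AZS}, assuming that preimages of null sets are null. For generic step sizes, this assumption was removed in \cite{BLP} and, without definability, by Mu\c{s}at and Boumal \cite{MB}; see \cite{MB2} for varying steps. Piecewise smooth network losses are treated in \cite{CJR,CG}. These works rely on the Jacobian of the update existing almost everywhere, while a H\"older gradient need not be differentiable anywhere. The counterexamples we are aware of either tune the loss to one step size \cite[Appendix A]{BLP}, or concern stochastic subgradient methods on nonsmooth functions \cite{Li,LiHu}.

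\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
\textbf{Gradient away from the limit}&\textbf{Filtering}&\textbf{Source}\\
\hline
$C^1$ and definable&all but finitely many $\alpha$&\cite{BLP}\\
$C^1$ (the argument extends to Lipschitz)&almost every $\alpha$&\cite{MB}\\
H\"older, $n\le2$&almost every $\alpha$&Theorem~\ref{th:positive}\\
H\"older, all $n$&between two Kakeya conjectures&Theorems~\ref{th:main}, \ref{th:positive}\\
Continuous, $n\ge2$&can fail with probability $1-\eps$&Theorem~\ref{th:main}\\
\hline
\end{tabular}
\caption{Eigenvalue filtering for gradient descent from a random initialization, at limits near which the loss is $C^2$.}
\label{tab}
\end{table}

Several of our tools are borrowed. Projective maps relate Kakeya and Nikodym problems in \cite{Tao}. Keleti \cite{Keleti} combined them with Cartesian powers to deduce the upper Minkowski form of the Kakeya conjecture from his line segment extension conjecture, and Lemma~\ref{lem:comp}(ii) uses the same two devices. Lemma~\ref{lem:lusin} is a version of Alberti's Lusin theorem for gradients \cite{Alberti}; see \cite{Balogh} for H\"older gradients and \cite{MS} for general measures. The random shifts of Appendix~\ref{app:encode} are in the spirit of random coding. To our knowledge, the encoding of the step size in Proposition~\ref{prop:encode} and the link between saddle avoidance and Kakeya sets are new.

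\section{Generic step sizes and rough updates}

We write $|S|$ for the Lebesgue measure of a set and $S^\delta$ for its open $\delta$-neighborhood. A bounded set $S\subset\RR^N$ is \emph{thin} if $|S^\delta|\le\delta^c$ for some $c>0$ and all small $\delta$. Equivalently, its upper Minkowski dimension is less than $N$. Our main result is the following construction.

\begin{theorem}[Two steps to an arbitrary point]\label{th:main}
Let $n\ge2$, $f_0\in C^2(\RR^n)$, $\bar x\in\RR^n$ and $\eps>0$. Let $(x_0,\alpha)$ be random with a density on $\RR^n\times(0,\infty)$.
\begin{enumerate}
\item[(i)] There is a $C^1$ function $\phi$, with compact support not containing $\bar x$ and with $\sup|\phi|\le\eps$, such that gradient descent on $f_0+\phi$ satisfies
\[
\mathbb P(x_2=\bar x)\ge1-\eps.
\]
\item[(ii)] Suppose that a thin Kakeya set exists in some dimension, and let $s\in(0,1)$. Then there is $n$, depending only on this set and on $s$, for which (i) holds with $\phi\in C^{1,s}$.
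\end{enumerate}
\end{theorem}

The function $\phi$ depends on the law of $(x_0,\alpha)$ and not on the draw. The positive counterpart applies to every recursion of the form \eqref{eq:rec}. Let $W$ be the set of pairs $(x_0,\alpha)$ for which \eqref{eq:rec} converges to a point $\bar x$ such that $g$ is $C^1$ near $\bar x$ and $\jac G_\alpha(\bar x)$ has spectral radius larger than one.

\begin{theorem}[Filtering for H\"older updates]\label{th:positive}
Let $D$ be invertible and let $g\colon\RR^m\to\RR^m$ be locally $s$-H\"older, with $s\in(0,1]$. Then $W$ is null in each of the following cases: $s=1$; $m\le2$; the Kakeya tube estimate holds in $\RR^{m+1}$.
\end{theorem}

\subsection{Kakeya and Nikodym sets}

A \emph{$\delta$-tube} is the $\delta$-neighborhood of a unit segment.

\begin{definition}[Kakeya tube estimate in $\RR^N$]\label{def:K}
This is the assertion that for every $\eps>0$ there is $\eta>0$ with the following property for all small $\delta$. Consider at least $\delta^{\eta+1-N}$ $\delta$-tubes in the unit ball, with $\delta$-separated directions. If a measurable set $F$ fills a proportion at least $\delta^\eta$ of each tube, then $|F|\ge\delta^\eps$.
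\end{definition}

This is a standard discretized form of the Kakeya conjecture, implied by the maximal function form. The next theorem gives it for $N\le3$: apply the theorem with $\eps/2$ and $\lambda=\delta^\eta$, for $\eta$ small.

\begin{theorem}[C\'ordoba \cite{Cordoba} for $N=2$; Wang and Zahl {\cite[Theorem 1.2]{WZ}} for $N=3$]\label{th:WZ}
Let $N\in\{2,3\}$. For every $\eps>0$ there is $q>1$ such that the following holds for all small $\delta$. If $T_1,\ldots,T_k$ are $\delta$-tubes in the unit ball of $\RR^N$ with $\delta$-separated directions, and $|F\cap T_i|\ge\lambda|T_i|$ for each $i$, then $|F|\ge\delta^\eps\lambda^q\sum_i|T_i|$.
\end{theorem}

Lines in the plane can nevertheless overlap enough to lose all their area. This is the only external result needed for Theorem~\ref{th:main}(i).

\begin{theorem}[Nikodym sets \cite{Nikodym,Falconer}]\label{th:nikodym}
There is a null set $Z\subset\RR^2$ such that almost every $x\in\RR^2$ lies on a line $L$ with $L\setminus\{x\}\subset Z$.
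\end{theorem}

\subsection{Reading the step size from one iterate}

The map $(x_0,\alpha)\mapsto x_1$ goes from dimension $n+1$ to dimension $n$. We show that it can still retain the exact value of $\alpha$.

\begin{proposition}[Encoding the step size]\label{prop:encode}
Let $J\subset(0,\infty)$ be a compact interval with $|J|>0$, and let $\eps>0$.
\begin{enumerate}
\item[(i)] For every $n\ge2$, there are a compact set $E\subset[0,1]^n\times J$ with $|E|\ge(1-\eps)|J|$ and continuous maps $v\colon X_0\to\RR^{n-1}$, $A\colon X_1\to J$ such that
\[
A\bigl(x+\alpha\,(v(x),1)\bigr)=\alpha\qquad\text{for all }(x,\alpha)\in E.
\]
Here $X_0=\{x:(x,\alpha)\in E\}$ and $X_1=\{x+\alpha(v(x),1):(x,\alpha)\in E\}$.
\item[(ii)] Suppose that a thin Kakeya set exists, and let $s\in(0,1)$. There is $n$, independent of $J$ and $\eps$, for which (i) holds with $v$ and $A$ H\"older of some exponent $s'>s$.
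\end{enumerate}
\end{proposition}

The vector fields built from $v$ and $A$ need not be gradients. The next lemma repairs this at a small cost in probability.

\begin{lemma}[Prescribing a gradient]\label{lem:lusin}
Let $\mu$ be a finite Borel measure on a compact set $X\subset\RR^n$, let $w\colon X\to\RR^n$ be continuous, and let $\eps>0$. There is $\phi\in C^1(\RR^n)$, supported in $X^\eps$, with $\sup|\phi|\le\eps$ and $\mu\{\nabla\phi\ne w\}\le\eps$. If $w$ is $s'$-H\"older and $0<s<s'$, one can take $\phi\in C^{1,s}$.
\end{lemma}

\subsection{Sketch of proof of Theorem~\ref{th:main} and remarks}

Complete proofs are in the appendices. Given Proposition~\ref{prop:encode}, the first step writes $\alpha$ into the position $x_1$. The second step uses the gradient $(x_1-\bar x)/\alpha$, which is now a function of $x_1$ alone, and lands on $\bar x$.

In the proposition, the last coordinate moves from $t$ to $t+\alpha$, so it is enough to recover the initial height $t$. We cut the initial cube into horizontal layers. Using a Nikodym set, we tilt the segments leaving each layer so that their union has tiny volume. After independent random translations of these patterns, different layers rarely reach the same point. The landing point then identifies the layer. Repeating this with thinner layers and smaller tilts identifies $t$ exactly.

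The regularity of $A$ depends on the resolution needed to reach a given volume. A thin Kakeya set makes this dependence polynomial, which gives a H\"older map. To bring the exponent close to one, we distribute successive scales cyclically among many blocks of coordinates.

\section{Applications to optimization algorithms}

\subsection{Gradient descent}

\begin{proof}[Proof of Theorem~\ref{th:intro}]
Apply Theorem~\ref{th:main} with $f_0(x)=-\|x\|_2^2/2$ and $\bar x=0$. Near the origin the perturbed loss equals $f_0$. Hence $x_2=0$ implies $x_k=0$ for all $k\ge2$, and \eqref{eq:filter} fails. This proves (i) and the contrapositive of (iii). Part (ii) is Theorem~\ref{th:positive} with $D=I$ and $g=\nabla f$, since the eigenvalues of $\jac G_\alpha(\bar x)$ are the numbers $1-\alpha\lambda$.
\end{proof}

\emph{Both bounds fail.} The same argument applies to any critical point of any $C^2$ loss. For instance, let $x_0$ be Gaussian in $\RR^2$ and let $\alpha$ be independent and uniform on $[10^{-3},10^{-2}]$. A uniformly small $C^1$ function added to $10^{9}\|x\|_2^2$, and vanishing near $0$, makes $99\%$ of the runs stop at the origin. The sharpness there is at least $10^6$ times the bound $2/\alpha$.

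\emph{Small steps do not help.} The law of $\alpha$ can be supported in any interval $(0,\alpha_0)$ fixed in advance.

\subsection{Unnormalized sharpness-aware minimization}

This method corresponds to $D=I$ and $g(x)=\nabla f(x+\rho\nabla f(x))$. If $f\in C^{1,s}$, then $g$ is locally $s^2$-H\"older. Near a critical point around which $f$ is $C^2$, the map $g$ is $C^1$. Theorem~\ref{th:positive} therefore extends the bound $0\le\lambda(1+\rho\lambda)\le2/\alpha$ of \cite{BLP} at such limits to every $s>0$. This is unconditional for $n\le2$, and conditional on the tube estimate otherwise.

\subsection{The heavy ball method}

Momentum with a random initial velocity is immune to our construction. For $\beta\in(0,1)$ and any $f\in C^1(\RR^n)$, the update $(x,y)\mapsto((1+\beta)x-\beta y-\alpha\nabla f(x),\,x)$ is a homeomorphism. By Fubini's theorem, it multiplies Lebesgue measure by $\beta^n$. Preimages of null sets are thus null, and Lemma~\ref{lem:stable} shows that $W$ is null.

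\section{Conclusion}

Randomizing the step size does not give eigenvalue filtering for all $C^1$ losses, even when the limit is a nondegenerate critical point around which the loss is quadratic. In the plane, any H\"older modulus on the gradient restores it. In general dimension, every exponent $s\in(0,1)$ leads to the Kakeya conjecture.

We have not proved an equivalence: Theorem~\ref{th:intro}(ii) assumes the tube form of the conjecture, while (iii) yields the weaker Minkowski form. We also leave $\mathsf F(1,0)$ open. Our losses oscillate at infinitely many scales, so they mark the limits of the theory and are not meant as models of network losses.

\appendix

\section{Proof of Proposition~\ref{prop:encode}}\label{app:encode}

In Appendices~\ref{app:encode} and \ref{app:main}, distances and neighborhoods refer to the maximum norm $\|\cdot\|$. We write $\TT^d=\RR^d/\ZZ^d$.

\subsection{Compression at one scale}

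When $1/\delta$ is an integer, the \emph{$\delta$-grid} is the partition of $\TT^d\times[0,1)$ into $\delta^{-(d+1)}$ half-open cubes of side $\delta$. Only such values of $\delta$ are used for grids.

\begin{definition}
An \emph{$(\eta,\delta)$-compressor} in dimension $d$ is a pair $(h,\Omega)$ with the following properties. The map $h\colon\TT^d\times[0,1)\to\RR^d$ is constant on each cube of the $\delta$-grid, and $\|h\|\le1/\delta$. The set $\Omega$ is a union of such cubes, with $|\Omega|\ge1-\eta$. Finally,
\[
Y=\{z+\alpha(h(z),1):z\in\Omega,\ \alpha\in J\}\subset\TT^d\times\RR
\qquad\text{satisfies}\qquad|Y^\delta|\le\eta.
\]
\end{definition}

\begin{lemma}\label{lem:comp}\leavevmode
\begin{enumerate}
\item[(i)] For every $d\ge1$ and $\eta>0$, an $(\eta,\delta)$-compressor exists for all small $\delta$.
\item[(ii)] Let $K_0\subset\RR^N$ be a Kakeya set with $|K_0^\delta|\le\delta^{2\gamma N}$ for some $\gamma>0$ and all small $\delta$. If $d+1$ is a multiple of $N$ and $\gamma(d+1)>1$, then a $(\delta^{\gamma(d+1)},\delta)$-compressor in dimension $d$ exists for all small $\delta$.
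\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat $d=1$, since $h$ can ignore additional coordinates and have zero components along them. Take $Z$ from Theorem~\ref{th:nikodym} and an open set $O\supset Z$ with $|O|\le\eta$. By Fubini's theorem, the points whose line is horizontal form a null set. As $0\notin J$, almost every $z\in\RR^2$ therefore has a slope $c\in\RR$ for which the compact segment $z+J\cdot(c,1)$ lies in $O$.

Choose a compact set $C\subset(0,1)^2$ of such points with $|C|\ge1-\eta$. By compactness, there are $r>0$ and finitely many slopes such that, for each $z\in C$ and one of these slopes, the $r$-neighborhood of the segment lies in $O$. Let $\Omega$ be the union of the cubes meeting $C$. On each of them, let $h$ be the slope attached to one of its points in $C$, and set $h=0$ elsewhere. For small $\delta$ we have $\|h\|\le1/\delta$ and $2\delta<r$. Then $Y^\delta$ lies in the projection of $O$ to $\TT\times\RR$, whose measure is at most $\eta$.

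(ii) Let $K\subset\RR^{d+1}$ be a Cartesian power of $K_0$. It is a Kakeya set, because each $\RR^N$-component of a Euclidean unit vector has length at most one. Also $|K^\delta|\le\delta^{2\gamma(d+1)}$, so $K$ is covered by
\begin{equation}\label{eq:cover}
O\bigl(\delta^{(2\gamma-1)(d+1)}\bigr)\quad\text{balls of radius }\delta.
\end{equation}
This property passes to subsets, finite unions and Lipschitz images.

Put $J^*=\{1/\alpha:\alpha\in J\}$. Dilate $K$ so that, for each $u\in[0,1]^d$, it contains a segment of direction $(u,1)$ whose last coordinate sweeps an interval of length $|J^*|+1$. An integer translate of this interval contains $J^*$, and finitely many integers suffice because $K$ is bounded. Hence there is a bounded map $c\colon[0,1]^d\to\RR^d$ such that the set $\{(\tau u+c(u),\tau):u\in[0,1]^d,\ \tau\in J^*\}$ satisfies \eqref{eq:cover}. So does its image under \eqref{eq:proj}, namely
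\[
F=\{(u+\alpha c(u),\alpha):u\in[0,1]^d,\ \alpha\in J\}.
\]
Take $\Omega=\TT^d\times[0,1)$ and $h(u,t)=c(\delta\lfloor u/\delta\rfloor)$ for $u\in[0,1)^d$. Modulo $\ZZ^d$, every point of $Y$ is within $\delta$ of one of the $1/\delta$ sets $F+(0,i\delta)$, $0\le i<1/\delta$. Thus $|Y^\delta|=O(\delta^{2\gamma(d+1)-1})$. For small $\delta$, this is at most $\delta^{\gamma(d+1)}$, and $\|h\|\le1/\delta$.
\end{proof}

\subsection{Superposition of scales}

Fix integers $B,d\ge1$, let $n=Bd+1$, and write points of $\RR^n$ as $x=(u^1,\ldots,u^B,t)$ with $u^b\in\RR^d$. Stage $j\ge1$ acts on the block $b(j)\in\{1,\ldots,B\}$ congruent to $j$ modulo $B$. It uses an $(\eta_j,\delta_j)$-compressor $(h_j,\Omega_j)$ with associated set $Y_j$, a scale $\sigma_j>0$, and an integer number $L_j\ge1$ of layers. The sequences $\delta_j$, $\sigma_j$ and $1/L_j$ are nonincreasing and tend to zero. Set
\[
\theta_j=\sum_{l>j}\frac{\sigma_l}{\delta_l},\qquad
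M_j=\prod_{l<j,\ b(l)=b(j)}\delta_l^{-(d+1)},\qquad
\ell_j=\frac{\delta_j}{2}\min\Bigl(\sigma_j\delta_j,\frac1{L_j}\Bigr).
\]
The parameters will be chosen in Appendix~\ref{app:param} so that
\begin{gather}
\theta_0\le1,\qquad \theta_j\max J\le\sigma_j\delta_j/4\quad(j\ge1),\label{eq:C1}\\
\sum_{j\ge1}\bigl(2L_jM_j\eta_j+2(d+2)\delta_j\bigr)<\eps.\label{eq:C2}
\end{gather}

\begin{lemma}\label{lem:super}
Under \eqref{eq:C1} and \eqref{eq:C2}, there are a map $v\colon[0,1)^n\to[-1,1]^{n-1}$ and a compact set $E\subset[0,1)^n\times J$ with $|E|\ge(1-\eps)|J|$ and the following property. Let $(x,\alpha),(x',\alpha')\in E$, and put $y=x+\alpha(v(x),1)$ and $y'=x'+\alpha'(v(x'),1)$. For every $j\ge1$,
\begin{align}
\|x-x'\|\le\ell_j&\quad\Longrightarrow\quad\|v(x)-v(x')\|\le2\theta_j,\label{eq:modv}\\
\|y-y'\|\le\sigma_j\delta_j/4&\quad\Longrightarrow\quad|\alpha-\alpha'|\le1/L_j+\|y-y'\|.\label{eq:modA}
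\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a random field.} Let $\xi_{j,i}$, for $j\ge1$ and $0\le i<L_j$, be independent and uniform on $\TT^d$. Let $P_j$ be the set of all sums $\sum\sigma_lc_l$, where $l$ ranges over the indices $l<j$ with $b(l)=b(j)$ and $c_l$ is a value of $h_l$. An empty sum is zero. The set $P_j$ is deterministic and has at most $M_j$ elements, each of norm at most $\theta_0\le1$. For $p\in P_j$, define
\[
\Phi_{j,i,p}\colon\RR^n\to\TT^d\times\RR,\qquad
\Phi_{j,i,p}(x)=\Bigl(\frac{u^{b(j)}-tp}{\sigma_j}+\xi_{j,i},\ t\Bigr).
\]
This map is $(2/\sigma_j)$-Lipschitz, since $\|p\|\le1$ and $\sigma_j\le1$. For $x\in[0,1)^n$, let $i_j(x)=\lfloor L_jt\rfloor$ be its layer, and define recursively
\[
p_j(x)=\sum_{l<j,\ b(l)=b(j)}v_l(x),\qquad
z_j(x)=\Phi_{j,i_j(x),p_j(x)}(x),\qquad
v_j(x)=\sigma_jh_j(z_j(x)).
\]
Note that $p_j(x)\in P_j$. The $b$-th block of $v(x)$ is $\sum_{b(j)=b}v_j(x)$, so $\|v\|\le\theta_0\le1$.

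Let $y=x+\alpha(v(x),1)$. Block $b(j)$ of $v(x)$ equals $p_j(x)+v_j(x)+e$ with $\|e\|\le\theta_j$. When we evaluate $\Phi_{j,i_j(x),p_j(x)}$ at $y$, the term $\alpha p_j(x)$ cancels, and
\begin{equation}\label{eq:land}
\Phi_{j,i_j(x),p_j(x)}(y)=z_j(x)+\alpha\bigl(h_j(z_j(x)),1\bigr)+(\alpha e/\sigma_j,\,0).
\end{equation}
By \eqref{eq:C1}, this point is within $\delta_j/4$ of $Y_j$ whenever $z_j(x)\in\Omega_j$.

\emph{Step 2: discarding bad pairs.} Call $(x,\alpha)$ \emph{bad at stage $j$} if one of the following occurs:
\begin{enumerate}
\item[(a)] $z_j(x)\notin\Omega_j$;
\item[(b)] $z_j(x)$ is within $\delta_j^2$ of a face of the $\delta_j$-grid, or $t$ is within $\delta_j/L_j$ of $L_j^{-1}\ZZ$;
\item[(c)] $\Phi_{j,i,p}(y)\in Y_j^{\delta_j}$ for some $i\ne i_j(x)$ and some $p\in P_j$.
\end{enumerate}
Draw $(x,\alpha)$ uniformly in $[0,1)^n\times J$, independently of the shifts. Given $x$, the vector $p_j(x)$ depends only on shifts of earlier stages. Hence $z_j(x)$ is uniform on $\TT^d\times[0,1)$. Events (a) and (b) thus have probability at most $\eta_j$ and $2(d+2)\delta_j$.

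For (c), condition on $(x,\alpha)$. The point $y$ depends only on the shifts $\xi_{l,i_l(x)}$, $l\ge1$, so it is independent of $\xi_{j,i}$ when $i\ne i_j(x)$. For such $i$ and fixed $p$, the point $\Phi_{j,i,p}(y)$ is therefore uniform on $\TT^d\times\{t+\alpha\}$. The conditional probability of (c) is at most $L_jM_j$ times the measure of the slice of $Y_j^{\delta_j}$ at height $t+\alpha$. Integrating over $t\in[0,1)$ bounds the probability of (c) by $L_jM_j\eta_j$.

By \eqref{eq:C2} and Fubini's theorem, we can fix the shifts so that the pairs which are bad at some stage have measure less than $\eps|J|$. Let $E$ be a compact set of pairs which are never bad, with $|E|\ge(1-\eps)|J|$.

\emph{Step 3: proof of \eqref{eq:modv}.} Suppose that $\|x-x'\|\le\ell_j$. We show by induction that $v_l(x)=v_l(x')$ for $l\le j$. The induction hypothesis gives $p_l(x)=p_l(x')$. Since $\ell_j\le\ell_l\le\delta_l/L_l$ and (b) fails, we have $i_l(x)=i_l(x')$. The points $z_l(x)$ and $z_l(x')$ are then at distance at most $2\ell_l/\sigma_l\le\delta_l^2$. As (b) fails, they lie in the same cube, and $v_l(x)=v_l(x')$. The stages $l>j$ contribute at most $2\theta_j$ to $\|v(x)-v(x')\|$.

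\emph{Step 4: proof of \eqref{eq:modA}.} Suppose that $\|y-y'\|\le\sigma_j\delta_j/4$, and let $\Phi=\Phi_{j,i_j(x'),p_j(x')}$. By \eqref{eq:land}, $\Phi(y')$ is within $\delta_j/4$ of $Y_j$. So $\Phi(y)$ is within $3\delta_j/4$ of $Y_j$. Since (c) fails for $(x,\alpha)$, we get $i_j(x')=i_j(x)$, whence $|t-t'|\le1/L_j$. The last coordinates of $y$ and $y'$ are $t+\alpha$ and $t'+\alpha'$, and \eqref{eq:modA} follows.
\end{proof}

If $y=y'$, then \eqref{eq:modA} applies for all $j$ and gives $\alpha=\alpha'$. The formula $A(y)=\alpha$ therefore defines a map on $X_1$. By \eqref{eq:modv} and \eqref{eq:modA}, $v$ is uniformly continuous on $X_0$, and $A$ is uniformly continuous on $X_1$.

\subsection{Choice of the parameters}\label{app:param}

\begin{proof}[Proof of Proposition~\ref{prop:encode}(i)]
Take $B=1$, $d=n-1$ and $L_j=j$. The number $M_j$ depends only on $\delta_1,\ldots,\delta_{j-1}$. We can thus choose $\eta_j$, and then $\delta_j$ by Lemma~\ref{lem:comp}(i), so that $(\delta_j)$ decreases and the $j$-th term of \eqref{eq:C2} is less than $2^{-j}\eps$. Condition \eqref{eq:C1} then holds if $(\sigma_j)$ is small and decreases fast enough. Apply Lemma~\ref{lem:super}.
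\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}(ii)]
The thin Kakeya set provides $N$ and $\gamma$ as in Lemma~\ref{lem:comp}(ii). Choose $\kappa\in(1,1/s)$, and then $\zeta\in(0,1)$ so small that
\[
\kappa(1-\zeta)>1+\zeta,\qquad
s':=\min\Bigl(\frac{1-\zeta}{1+2\zeta},\ \frac1{\kappa(1+\zeta)}\Bigr)>s.
\]
Choose $B$ with $\kappa^B-1\ge4/\gamma$, and a multiple $d+1$ of $N$ with $\zeta\gamma(d+1)\ge4$. This fixes $n=Bd+1$ independently of $J$ and $\eps$. For a small $r>0$, set
\[
\sigma_j=r^{\kappa^j},\qquad L_j=\lceil1/\sigma_j\rceil,\qquad
1/\delta_j=\lceil\sigma_j^{-\zeta}\rceil,\qquad\eta_j=\delta_j^{\gamma(d+1)}.
\]
If $r$ is small enough, all the compressors exist, and for all $j$,
\[
\sigma_j^{2\zeta}\le\tfrac12\sigma_j^\zeta\le\delta_j\le\sigma_j^\zeta,\qquad
\theta_j\le4\sigma_{j+1}^{1-\zeta}=4\sigma_j^{\kappa(1-\zeta)},\qquad
\ell_j\ge\tfrac18\sigma_j^{1+2\zeta}.
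\]
As $\kappa(1-\zeta)>1+\zeta$, condition \eqref{eq:C1} holds for small $r$. From $\sigma_{j-kB}=\sigma_j^{\kappa^{-kB}}$ we obtain
\[
M_j\le\sigma_j^{-2\zeta(d+1)/(\kappa^B-1)}\le\sigma_j^{-\zeta\gamma(d+1)/2},
\qquad
L_jM_j\eta_j\le2\sigma_j^{\zeta\gamma(d+1)/2-1}\le2\sigma_j.
\]
So \eqref{eq:C2} also holds for small $r$, and Lemma~\ref{lem:super} applies.

If $\ell_{j+1}<\|x-x'\|\le\ell_j$, then \eqref{eq:modv} gives
\[
\|v(x)-v(x')\|\le8\sigma_{j+1}^{1-\zeta}\le8\bigl(8\|x-x'\|\bigr)^{(1-\zeta)/(1+2\zeta)}.
\]
If $\sigma_{j+1}\delta_{j+1}/4<\|y-y'\|\le\sigma_j\delta_j/4$, then $8\|y-y'\|\ge\sigma_j^{\kappa(1+\zeta)}$, and \eqref{eq:modA} gives
\[
|A(y)-A(y')|\le\sigma_j+\|y-y'\|\le\bigl(8\|y-y'\|\bigr)^{1/(\kappa(1+\zeta))}+\|y-y'\|.
\]
Larger distances are handled by the boundedness of $v$ and $A$. Both maps are therefore $s'$-H\"older.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

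\begin{proof}[Proof of Lemma~\ref{lem:lusin}]
Let $\omega$ be the modulus of continuity of $w$, and let $r_0>0$ be small. In the H\"older case, put $r_j=2^{-j}r_0$. In the continuous case, choose a decreasing sequence $r_j\le2^{-j}r_0$ with $\omega(r_j)\le2^{-j}$ for $j\ge1$. Let $e_j=e_0/j^2$, where $e_0\in(0,1/2)$ is such that $2n\,\mu(X)\sum_{j\ge1}e_j\le\eps$.

By averaging over translations, for each $j\ge1$ there is a cubic grid of mesh $r_j$ such that the $e_jr_j$-neighborhood of its faces has $\mu$-measure at most $2ne_j\mu(X)$. Remove all these neighborhoods from $X$. The remaining set $X'$ satisfies $\mu(X\setminus X')\le\eps$.

For each cube $Q$ of the $j$-th grid meeting $X'$, pick $x_Q\in Q\cap X'$ and set $w_j=w(x_Q)$ on $Q\cap X'$. Put $w_0=0$. Then $w_j\to w$ on $X'$, and $a_j=\sup_{X'}\|w_j-w_{j-1}\|$ satisfies
\[
a_j\le2\sup\|w\|\quad(j\ge1),\qquad a_j\le2\omega(r_{j-1})\quad(j\ge2).
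\]
The grids $j$ and $j-1$ (only the first grid if $j=1$) cut $X'$ into finitely many pieces $P$. They have diameter at most $r_j$ and mutual distances at least $2e_jr_j$. On each piece, $w_j-w_{j-1}$ is a constant $c_P$. Pick $x_P\in P$ and a smooth cutoff $\psi_P$, equal to one near $P$ and supported in $P^{e_jr_j}$, with $\|\nabla^k\psi_P\|_\infty\le C(e_jr_j)^{-k}$ for $k\le2$. Here $C$ depends only on $n$. The supports are disjoint, so
\[
\phi_j(x)=\sum_P\psi_P(x)\langle c_P,x-x_P\rangle
\]
satisfies $\nabla\phi_j=w_j-w_{j-1}$ on $X'$, and $\|\nabla^k\phi_j\|_\infty\le Ca_jr_j^{1-k}e_j^{-k}$ for $k\le2$.

Since $\sum a_j/e_j<\infty$, the series $\phi=\sum\phi_j$ converges in $C^1$, and $\nabla\phi=w$ on $X'$. The conditions on the support and on $\sup|\phi|$ hold when $r_0$ is small. In the H\"older case, interpolation between $k=1$ and $k=2$ bounds the $s$-H\"older seminorm of $\nabla\phi_j$ by $Ca_je_j^{-2}r_j^{-s}=O(j^42^{-j(s'-s)})$, which is summable.
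\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose a cube $Q$ containing $\bar x$ and an interval $[a,b]\subset(0,\infty)$ with $\mathbb P((x_0,\alpha)\in Q\times[a,b])\ge1-\eps/3$. Replacing $f$ by $\ell^{-2}f(c+\ell\,\cdot)$ conjugates gradient descent without changing the step size, so we may assume that $Q=[0,1]^n$. This rescales the required bound on $\sup|\phi|$, which is harmless because Lemma~\ref{lem:lusin} allows any positive bound.

Let $R=2/a$ and $J=[Ra,Rb]$. Since $(x_0,\alpha)$ has a density, Proposition~\ref{prop:encode} with a small enough tolerance gives $E$, $v$ and $A$ such that the event
\[
\mathcal E=\{(x_0,R\alpha)\in E\}
\]
has probability greater than $1-2\eps/3$. Removing from $E$ the pairs with $x$ in a small open ball around $\bar x$, we may also assume that $\bar x\notin X_0$. The last coordinate is at least $2$ on $X_1$. Hence $X_0$, $X_1$ and $\{\bar x\}$ are disjoint compact sets. Define
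\[
w(x)=-R\,(v(x),1)\quad\text{on }X_0,\qquad
w(y)=\frac{R\,(y-\bar x)}{A(y)}\quad\text{on }X_1.
\]
The field $w-\nabla f_0$ is continuous on $X_0\cup X_1$. In case (ii) it is $s'$-H\"older.

On $\mathcal E$, put $y=x_0+R\alpha(v(x_0),1)$, so that $A(y)=R\alpha$. Apply Lemma~\ref{lem:lusin} to $w-\nabla f_0$ and to the measure
\[
\mu(\cdot)=\mathbb P(\mathcal E,\ x_0\in\cdot)+\mathbb P(\mathcal E,\ y\in\cdot),
\]
with a tolerance smaller than $\eps/3$, than the required bound on $\sup|\phi|$, and than the distance from $\bar x$ to $X_0\cup X_1$. Let $f=f_0+\phi$. With probability at least $1-\eps$, the event $\mathcal E$ occurs and $\nabla f=w$ at both $x_0$ and $y$. In that case,
\[
x_1=x_0-\alpha w(x_0)=y,\qquad x_2=y-\alpha\,\frac{R\,(y-\bar x)}{R\alpha}=\bar x.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:positive}}\label{app:positive}

Distances are now Euclidean. We follow the scheme of \cite{BLP}, with two changes: the step size becomes a coordinate, and thin sets replace submanifolds. Define
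\[
T(x,\alpha)=(G_\alpha(x),\alpha)\qquad\text{on }\RR^m\times(0,\infty).
\]

\begin{lemma}\label{lem:stable}
If $g$ is continuous, there are countably many $C^1$ submanifolds $S_l\subset\RR^{m+1}$ of dimension at most $m$ such that $W\subset\bigcup_{k,l}T^{-k}(S_l)$.
\end{lemma}

\begin{proof}
We use the center-stable manifold theorem for maps which need not be invertible \cite[Theorem 2.2]{BLP}. It concerns a map which is $C^1$ near a fixed point, with a Jacobian eigenvalue of modulus larger than one there. It provides an open ball around this point, and a $C^1$ submanifold of positive codimension containing every point whose forward orbit stays in the ball.

If $(x_0,\alpha)\in W$, its orbit under $T$ converges to a fixed point $(\bar x,\alpha)$ near which $T$ is $C^1$. The Jacobian of $T$ there is block triangular, with diagonal blocks $\jac G_\alpha(\bar x)$ and $1$, so the theorem applies. Countably many of the resulting balls cover all such fixed points. Every orbit starting in $W$ eventually stays in one of these balls, and so meets the corresponding submanifold.
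\end{proof}

\begin{lemma}\label{lem:thin}
Assume the Kakeya tube estimate in $\RR^{m+1}$, and let $g$ be locally $s$-H\"older with $s\in(0,1]$. If $S\subset\RR^{m+1}$ is thin and $Q\times J\subset\RR^m\times(0,\infty)$ is a compact box, then $P=(Q\times J)\cap T^{-1}(S)$ is thin.
\end{lemma}

\begin{proof}
Let $Q'\times J'\subset\RR^m\times(0,\infty)$ be a compact box containing $Q\times J$ in its interior. On it, define
\[
\Gamma(x,\alpha)=c_0\,\Pi(T(x,\alpha))=c_0\Bigl(\frac1\alpha\,(Dx,1)-(g(x),0)\Bigr).
\]
We take $c_0>0$ so small that $\Gamma$ has values in the ball of radius $1/4$ and has $s$-H\"older constant at most one. The set $F=\Gamma(P)$ is a Lipschitz image of $T(P)\subset S$, so it is thin. Fix $\eps>0$ with $|F^{2\delta}|<\delta^\eps$ for all small $\delta$, and take the corresponding $\eta$ from Definition~\ref{def:K}.

Let $r$ be small and $\delta=r^s$. Then $P^r\subset Q'\times J'$ and $\Gamma(P^r)\subset F^\delta$. Suppose that $|P^r|\ge\delta^{\eta/2}$. Below, $c$ denotes positive constants independent of $\delta$. By Fubini's theorem, there is a set of points $x\in Q'$, of measure at least $c\delta^{\eta/2}$, for which
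\[
J_x=\{\alpha:(x,\alpha)\in P^r\}\qquad\text{satisfies}\qquad|J_x|\ge c\delta^{\eta/2}.
\]
Since $D$ is invertible, the map $x\mapsto(Dx,1)/\|(Dx,1)\|$ is bi-Lipschitz on $Q'$. We can thus select at least $c\delta^{\eta/2-m}$ of these points whose directions $(Dx,1)$ are $\delta$-separated.

For each selected $x$, extend the segment $\Gamma(\{x\}\times J')$ to a unit segment with the same midpoint. The resulting $\delta$-tube lies in the unit ball and has direction $(Dx,1)$. Its axis contains the set $\Gamma(\{x\}\times J_x)\subset F^\delta$, of length at least $c\delta^{\eta/2}$. So $F^{2\delta}$ fills a proportion at least $c\delta^{\eta/2}$ of the tube. For small $\delta$ we have $c\delta^{\eta/2}\ge\delta^\eta$, and the tube estimate gives $|F^{2\delta}|\ge\delta^\eps$, a contradiction. Therefore $|P^r|<r^{s\eta/2}$ for all small $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
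Assume first the tube estimate in $\RR^{m+1}$. It holds for $m\le2$ by Theorem~\ref{th:WZ}. By Lemma~\ref{lem:thin}, the preimage under $T$ of a countable union of thin sets is again such a union. Each submanifold in Lemma~\ref{lem:stable} is such a union, and thin sets are null. Hence $W$ is null.

Let now $s=1$. The argument is essentially that of \cite{MB}, combined with Rademacher's theorem. At almost every $x$, the map $g$ is differentiable, and $\det\jac T(x,\alpha)=\det(D-\alpha\,\jac g(x))$ is a nonzero polynomial in $\alpha$. So $\det\jac T\ne0$ almost everywhere. For a Borel null set $Z$, the area formula gives
\[
\int_{T^{-1}(Z)}|\det\jac T|=\int_Z\#T^{-1}(z)\,dz=0.
\]
Thus $T^{-1}(Z)$ is null, and Lemma~\ref{lem:stable} concludes the proof.
\end{proof}

\end{document}
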